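\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\Large\bfseries Sharp rigorous normwise perturbation bounds for the generalized Cholesky factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}

\medskip
Rigorous Frobenius norm bounds are proved for the change in the generalized Cholesky factor of $K=LJL^T$ under a symmetric perturbation $\Delta K$. They consist of a term containing the exact condition number and a quadratic term that comes from the pivots and cannot be omitted. The first bound holds on the largest open ball about $K$ in which the factorization exists. Up to one eighth of its radius, the bound is within a factor 5 of the worst change, for every $K$ and in every dimension. The second bound holds when $\|L^{-1}\|_2^2\|\Delta K\|_F<1$, and neither of its two coefficients can be lowered. It is smaller than the bound of Li and Yang whenever the latter applies, and the ratio can be arbitrarily small. Their componentwise bound is also improved.

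\medskip
\noindent{\em AMS classification:} 15A23; 15A45

\medskip
\noindent{\em Keywords:} Generalized Cholesky factorization; Rigorous perturbation bound; Condition number; Normwise perturbation; Componentwise perturbation

\section{Introduction}

All matrices in this paper are real. We write $\mathbb R^{m\times n}$ for the space of $m\times n$ matrices, $X^T$ for the transpose of $X$, and $I_r$, or simply $I$, for an identity matrix.

Put $N=m+n$ and let
\begin{equation}\label{K}
K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}\in\mathbb R^{N\times N},
\end{equation}
with $A\in\mathbb R^{m\times m}$ symmetric positive definite, $B\in\mathbb R^{n\times m}$ of full row rank, and $C$ symmetric positive semi-definite. There is exactly one lower triangular $L$ with positive diagonal such that
\begin{equation}\label{fact}
K=LJL^T,\qquad J=\diag(I_m,-I_n).
\end{equation}
This is the generalized Cholesky factorization \cite{Zhao}. We use the same name for a representation \eqref{fact} of any symmetric matrix, whatever its blocks. The ordinary Cholesky factorization is the case $n=0$, which is allowed.

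Suppose that a symmetric perturbation $\Delta K$ changes $L$ into $L+\Delta L$. First-order estimates of $\Delta L$ can be found in \cite{WZ,LYS}. The rigorous bounds, that is, those which neglect no terms, are of two main kinds. To state them, let $\mathbb D_N$ be the set of positive definite diagonal matrices of order $N$, let $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$, and put
\begin{equation}\label{par}
\delta=\|\Delta K\|_F,\qquad \varepsilon=\|L^{-1}\|_2^2\,\delta,\qquad
\beta=\|L^{-1}\|_2\inf_{D\in\mathbb D_N}\kappa_2(LD^{-1}).
\end{equation}
Extending a theorem of Chang and Stehl\'e \cite{CS}, Li and Yang \cite[Theorem 3.1]{LY} proved
\begin{equation}\label{LYb}
\|\Delta L\|_F\le\frac{\sqrt2\,\beta\delta}{\sqrt2-1+\sqrt{1-2\varepsilon}}\le(2+\sqrt2)\beta\delta
\qquad\text{if }\ \varepsilon<\frac12 .
\end{equation}
The condition is mild, but $\beta$ is only an upper estimate of the absolute condition number $\chi$ of the map $K\mapsto L$. The matrix-vector equation approach of Chang, Paige and Stewart \cite{CPS} works with $\chi$ itself and gives \cite[Theorem 3.1]{LYS}
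\begin{equation}\label{MV}
\|\Delta L\|_F\le2\chi\delta\qquad\text{if }\ \chi^2\delta<\frac14 .
\end{equation}
Here the condition can be far more restrictive. Later work combines this approach with Lyapunov majorants and a fixed point theorem; see \cite{LW} for the LU and QR factorizations and \cite{SFLM,SF} for the present factorization and its downdating. The same conflict between a tight bound and a mild condition is pointed out in \cite[Remark 3.2]{LW}.

This paper removes the conflict. We introduce a second quantity $\omega$, which depends only on $L$, and prove
\[
\|\Delta L\|_F\le\frac{\chi\delta}{1-\varepsilon}+\frac{\omega\delta^2}{(1-\varepsilon)^2}\qquad\text{if }\ \varepsilon<1 .
\]
For each $\varepsilon\in(0,1)$, both $(1-\varepsilon)^{-1}$ and $(1-\varepsilon)^{-2}$ are best possible. In particular, no constant multiple of $\chi\delta$ is a valid bound under the condition in \eqref{LYb}. A companion bound holds whenever $\|\Delta K\|_2$ is less than $\min\{\sigma_{\min}(A),\sigma_{\min}(K)\}$, which is the exact distance from $K$ to the symmetric matrices that have no factorization. When $\delta$ is at most a fixed fraction of this distance, the worst value of $\|\Delta L\|_F$ equals $\max\{\chi\delta,\omega\delta^2\}$ up to constants that depend only on the fraction. The proofs use an exact formula for the columns of $\Delta L$ in place of a quadratic inequality for its norm.

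Section 2 contains the notation and three lemmas. Section 3 proves the normwise bounds and their sharpness and compares them with earlier results. Section 4 treats componentwise perturbations, and Section 5 concludes.

\section{Notation and basics}

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We use $\|XYZ\|_F\le\|X\|_2\|Y\|_F\|Z\|_2$ without comment. The symbols $|X|$ and $X\le Y$ are understood entrywise, while $X\preceq Y$ means that $Y-X$ is positive semi-definite. The $j$th coordinate vector is $e_j$, and $X_{[j]}$ is the leading principal submatrix of order $j$. The diagonal part of $X$ is $\diag(X)$, and $\low(X)$ is the strictly lower triangular part plus $\frac12\diag(X)$.

Write $J=\diag(s_1,\dots,s_N)$. By Gaussian elimination, a symmetric matrix has a factorization \eqref{fact} if and only if its $j$th leading principal minor is nonzero with sign $s_1\cdots s_j$ for every $j$. Hence the factorization persists along any segment of symmetric matrices on which no leading principal minor vanishes.

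Let $l_j=Le_j$ and $u_j=L^{-T}e_j$. For $0\le j\le N$ define
\begin{equation}\label{PR}
P_j=\sum_{i>j}l_iu_i^T=\begin{bmatrix}0&0\\ W_j&I_{N-j}\end{bmatrix},\qquad
R_j=\sum_{i\le j}s_iu_iu_i^T=\begin{bmatrix}K_{[j]}^{-1}&0\\0&0\end{bmatrix}.
\end{equation}
The block forms follow from the triangularity of $L$, and the first one defines $W_j$. For $j\ge1$ put
\[
Q_j=\tfrac12(P_{j-1}+P_j)=P_j+\tfrac12l_ju_j^T .
\]
We have $0\preceq R_j\preceq R_m$ for $j\le m$ and $R_N\preceq R_j\preceq R_m$ for $j\ge m$. Also $-L^{-T}L^{-1}\preceq R_j\preceq L^{-T}L^{-1}$. Therefore
\begin{equation}\label{mu}
\mu:=\max\{\|A^{-1}\|_2,\|K^{-1}\|_2\}=\max_j\|R_j\|_2\le\|L^{-1}\|_2^2 .
\end{equation}
The special role of the submatrices at which $J$ changes sign is known from \cite{ROS}.

For symmetric $Z$ define
\begin{equation}\label{FS}
\cF(Z)=L\low(L^{-1}ZL^{-T})J,\qquad \cS(Z)=\tfrac18L\left[\diag(L^{-1}ZL^{-T})\right]^2 .
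\end{equation}
The $j$th columns of these matrices are $s_jQ_jZu_j$ and $\frac18(u_j^TZu_j)^2l_j$. Since $\cF(Z)$ is the lower triangular solution of
\begin{equation}\label{lin}
\cF(Z)JL^T+LJ\cF(Z)^T=Z,
\end{equation}
$\cF$ is the derivative of the map $K\mapsto L$; cf.\ \cite{WZ,CPS,St}. Our bounds are expressed through
\begin{equation}\label{chiom}
\chi=\max_{Z=Z^T,\ \|Z\|_F=1}\|\cF(Z)\|_F,\qquad
\omega=\max_{Z=Z^T,\ \|Z\|_F=1}\|\cS(Z)\|_F .
\end{equation}
The number $\chi$ is the condition number in \eqref{MV}, written $\|\widehat W_{JL^T}^{-1}\|_2$ in \cite{LY}.

In the first two lemmas, $L$ and $\wt L$ are arbitrary lower triangular matrices with positive diagonals, and a tilde marks the quantities formed from $\wt L$. We set
\[
X=\wt LJ\wt L^T-LJL^T,\qquad E=L^{-1}XL^{-T},\qquad G=(g_{ij})=L^{-1}\wt L .
\]
Then $GJG^T=J+E$, so $L^{-1}X\wt L^{-T}=EG^{-T}=GJ-JG^{-T}$. As $G^{-T}$ is upper triangular,
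\begin{equation}\label{mixed}
u_i^TX\wt u_j=s_jg_{ij}\quad(i>j),\qquad u_j^TX\wt u_j=s_j(g_{jj}-g_{jj}^{-1}).
\end{equation}
Identities that mix perturbed and unperturbed factors are a familiar device for triangular factorizations; see, e.g., \cite{Sun}. We apply \eqref{mixed} twice, to the columns and to the rows of $G$.

\begin{lemma}\label{exact}
Let $c_j=\frac12(g_{jj}+g_{jj}^{-1})\ge1$, $M_j=\frac12(\wt R_{j-1}+\wt R_j)$, $Y_j=X-XM_jX$ and $y_j=u_j^TY_ju_j$. Then
\begin{equation}\label{col}
\wt l_j-l_j=\frac{s_j}{c_j}Q_jY_ju_j+(c_j-1)l_j,\qquad
c_j-1=\frac{y_j^2}{4c_j^2(c_j+1)}\le\frac{y_j^2}8 .
\end{equation}
\end{lemma}

\begin{proof}
Note that $g_{jj}=c_j+\frac12(g_{jj}-g_{jj}^{-1})$. From $\wt L=LG$ and \eqref{mixed},
\[
\wt l_j=g_{jj}l_j+s_jP_jX\wt u_j=c_jl_j+s_jQ_jX\wt u_j .
\]
From $L^{-T}=\wt L^{-T}G^T$ and \eqref{mixed},
\[
u_j=g_{jj}\wt u_j+\sum_{i<j}s_i\wt u_i\wt u_i^TXu_j=c_j\wt u_j+M_jXu_j .
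\]
Multiplying the last equation by $X$ gives $c_jX\wt u_j=Y_ju_j$, and the first formula follows. Moreover, $y_j=c_ju_j^TX\wt u_j=s_jc_j(g_{jj}-g_{jj}^{-1})$, so $y_j^2=4c_j^2(c_j^2-1)$. This is the second formula.
\end{proof}

\begin{lemma}\label{Ginv}
We have $|G-I|\le|EG^{-T}|$. If $\|\,|E|\,\|_2<1$, then $\|G^{-1}\|_2^2\le(1-\|\,|E|\,\|_2)^{-1}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{mixed}, because $|g-1|\le|g-g^{-1}|$ for $g>0$. Partition $G$ and $E$ like $J$. Comparing the blocks of $GG^T$ with those of $GJG^T=J+E$ gives
\[
GG^T=I+\begin{bmatrix}E_{11}&E_{12}\\E_{21}&-E_{22}\end{bmatrix}
+\begin{bmatrix}0&0\\0&2G_{21}G_{21}^T\end{bmatrix}\succeq(1-\|\,|E|\,\|_2)I .\qedhere
\]
\end{proof}

The matrix $Y_j$ in \eqref{col} varies with $j$, so the definition of $\chi$ does not apply to it directly. The next lemma handles this with no dependence on the dimension.

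\begin{lemma}\label{nine}
For every symmetric $X\in\mathbb R^{N\times N}$,
\[
\sum_{j=1}^N\|Q_jX\|_F^2\,\|Xu_j\|_2^2\le\frac98\,\chi^2\|X\|_F^4 .
\]
\end{lemma}

\begin{proof}
Let $\sum'$ denote summation over the $N^2$ pairs $(v,w)=(Q_j^Te_i,u_j)$. The left side is $\sum'\|Xv\|_2^2\|Xw\|_2^2$, and \eqref{chiom} says that
\begin{equation}\label{frame}
{\sum}'(v^TZw)^2\le\chi^2\|Z\|_F^2\qquad\text{for all symmetric }Z .
\end{equation}
After a scaling and an orthogonal change of coordinates, which preserves \eqref{frame}, we may assume that $X^2=\diag(p_1,\dots,p_N)$ with $p_a\ge0$ and $\sum_ap_a=1$. For a pair $(v,w)$, let $z$ be the vector with entries $z_a=v_aw_a$. Expanding both sides shows that
\begin{equation}\label{expand}
\|Xv\|_2^2\|Xw\|_2^2=\sum_{a<b}p_ap_b(v_aw_b+v_bw_a)^2+z^THz,\qquad H=2\diag(p_1^2,\dots,p_N^2)-pp^T .
\end{equation}
Taking $Z=e_ae_b^T+e_be_a^T$ in \eqref{frame} gives $\sum'(v_aw_b+v_bw_a)^2\le2\chi^2$. Taking $Z$ diagonal gives $\sum'zz^T\preceq\chi^2I$. Hence $\sum'z^THz$ is at most $\chi^2$ times the sum of the positive eigenvalues of $H$.

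The matrix $H$ is a positive semi-definite matrix minus a matrix of rank one, so it has at most one negative eigenvalue. That eigenvalue is at least $-\frac18$, because for every vector $x$,
\[
(p^Tx)^2\le\sum_ap_ax_a^2\le\sum_a\left(2p_a^2+\tfrac18\right)x_a^2 .
\]
The positive eigenvalues therefore sum to at most $\tr H+\frac18=\sum_ap_a^2+\frac18$. Summing \eqref{expand} over all pairs now yields the bound $\chi^2\bigl(2\sum_{a<b}p_ap_b+\sum_ap_a^2+\frac18\bigr)=\frac98\chi^2$.
\end{proof}

\section{Rigorous perturbation bounds with normwise perturbation}

The following theorem, which strengthens \cite[Theorem 3.1]{LY}, is our main result.

\begin{theorem}\label{main}
Let $K$ and $L$ be as in \eqref{K} and \eqref{fact}, let $\Delta K$ be symmetric, and let $\delta,\varepsilon,\mu,\chi,\omega$ be given by \eqref{par}, \eqref{mu} and \eqref{chiom}. If
\begin{equation}\label{cond}
\eta:=\mu\|\Delta K\|_2<1,
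\end{equation}
then the generalized Cholesky factorization
\begin{equation}\label{pfact}
K+\Delta K=(L+\Delta L)J(L+\Delta L)^T
\end{equation}
exists, and
\begin{equation}\label{b1}
\|\Delta L\|_F\le\chi\delta\left(1+\frac3{\sqrt8}\,\frac{\mu\delta}{1-\eta}\right)+\frac{\omega\delta^2}{(1-\eta)^2}.
\end{equation}
If $\varepsilon<1$, then \eqref{cond} holds and
\begin{equation}\label{b2}
\|\Delta L\|_F\le\frac{\chi\delta}{1-\varepsilon}+\frac{\omega\delta^2}{(1-\varepsilon)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $X=\Delta K$. By \eqref{mu}, for all $j$ and all $t\in[0,1]$,
\[
\sigma_{\min}\bigl((K+tX)_{[j]}\bigr)\ge\mu^{-1}-\|X\|_2=(1-\eta)/\mu>0 .
\]
So \eqref{pfact} exists. We use Lemma \ref{exact} with $\wt L=L+\Delta L$. The same inequality with $t=1$ gives
\begin{equation}\label{Mj}
\|M_j\|_2\le\frac\mu{1-\eta}.
\end{equation}

We begin with the terms $(c_j-1)l_j$ of \eqref{col}. Let $\widehat X$ be the positive semi-definite square root of $X^2$, so that $\|\widehat X\|_F=\delta$. Put $x_j=u_j^TXu_j$ and $a_j=u_j^T\widehat Xu_j$. Since $-\widehat X\preceq X\preceq\widehat X$ and $X^2\preceq\|X\|_2\widehat X$, we obtain from \eqref{Mj}
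\begin{equation}\label{yj}
|x_j|\le a_j,\qquad |y_j-x_j|\le\|M_j\|_2\|Xu_j\|_2^2\le\frac\eta{1-\eta}\,a_j,\qquad |y_j|\le\frac{a_j}{1-\eta}.
\end{equation}
Consequently,
\[
\Bigl(\sum_j(c_j-1)^2\|l_j\|_2^2\Bigr)^{1/2}\le\frac{\|\cS(\widehat X)\|_F}{(1-\eta)^2}\le\frac{\omega\delta^2}{(1-\eta)^2}.
\]
Using $c_j\ge1$ and $\|\cF(X)\|_F\le\chi\delta$ for the other terms of \eqref{col}, we find
\begin{equation}\label{split}
\|\Delta L\|_F\le\chi\delta+r+\frac{\omega\delta^2}{(1-\eta)^2},\qquad
r:=\Bigl(\sum_j\|Q_jXM_jXu_j\|_2^2\Bigr)^{1/2}.
\end{equation}
Now $\|Q_jXM_jXu_j\|_2\le\|Q_jX\|_F\|M_j\|_2\|Xu_j\|_2$. Thus \eqref{Mj} and Lemma \ref{nine} give
\begin{equation}\label{r1}
r\le\frac3{\sqrt8}\,\frac{\mu}{1-\eta}\,\chi\delta^2,
\end{equation}
which proves \eqref{b1}.

Next suppose that $\varepsilon<1$. Then $\eta\le\varepsilon<1$ by \eqref{mu}, and we estimate $r$ in another way. With $w_i=X\wt u_i$, the definition of $M_j$ gives $XM_jX=\sum_ih_{ij}w_iw_i^T$, where $|h_{ij}|\le1$. The matrix with columns $s_jQ_jXM_jXu_j$ is therefore $\sum_i\cF(w_iw_i^T)\diag(h_{i1},\dots,h_{iN})$. Hence
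\[
r\le\sum_i\|\cF(w_iw_i^T)\|_F\le\chi\sum_i\|w_i\|_2^2=\chi\|XL^{-T}G^{-T}\|_F^2\le\chi\delta\,\varepsilon\,\|G^{-1}\|_2^2 .
\]
Since $\|\,|E|\,\|_2\le\|E\|_F\le\varepsilon$, Lemma \ref{Ginv} gives $r\le\chi\delta\varepsilon/(1-\varepsilon)$. Inserting this and $\eta\le\varepsilon$ into \eqref{split} proves \eqref{b2}.
\end{proof}

We now show that the condition and the bounds are sharp. For $0<\delta<1/\mu$ define
\[
\Phi(\delta)=\max\{\|\Delta L\|_F:\ \Delta K=\Delta K^T,\ \|\Delta K\|_F\le\delta\},\qquad
\Psi(\delta)=\max\{\chi\delta,\ \omega\delta^2\}.
\]
Thus $\Phi(\delta)$ is the least bound valid for the given $K$ and all perturbations of norm at most $\delta$.

\begin{theorem}\label{sharp}
{\rm(a)} For every $K$ as in \eqref{K} there is a symmetric $\Delta K$ with $\|\Delta K\|_2=\|\Delta K\|_F=1/\mu$ such that $K+\Delta K$ has no generalized Cholesky factorization.

{\rm(b)} For every such $K$,
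\begin{alignat}{2}
(1-4\mu\delta)\Psi(\delta)&\le\Phi(\delta)\le\tfrac52\Psi(\delta)&\qquad&\text{if }\ 0<\mu\delta\le\tfrac18,\label{two1}\\
\tfrac1{128}\Psi(\delta)&\le\Phi(\delta)\le\frac{2\Psi(\delta)}{(1-\mu\delta)^2}&&\text{if }\ 0<\mu\delta<1.\label{two2}
\end{alignat}
In the first case, the right side of \eqref{b1} is less than $5\Phi(\delta)$.

{\rm(c)} Fix $\varepsilon\in(0,1)$. Suppose that $\|\Delta L\|_F\le\alpha_1\chi\|\Delta K\|_F+\alpha_2\omega\|\Delta K\|_F^2$ for all $K$ as in \eqref{K} with $(m,n)=(3,1)$ and all symmetric $\Delta K$ with $\|L^{-1}\|_2^2\|\Delta K\|_F=\varepsilon$. Then $\alpha_1\ge(1-\varepsilon)^{-1}$ and $\alpha_2\ge(1-\varepsilon)^{-2}$.
\end{theorem}

\begin{proof}
(a) One of $A$ and $K$ has an eigenvalue $\lambda$ with $|\lambda|=1/\mu$. Let $q$ be a corresponding unit eigenvector, padded with zeros if necessary. Then $\Delta K=-\lambda qq^T$ makes a leading principal minor vanish.

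(b) Put $t=\mu\delta/(1-\mu\delta)$. Since $\eta\le\mu\delta$, the right side of \eqref{b1} is at most
\[
\bigl[1+\tfrac3{\sqrt8}t+(1+t)^2\bigr]\Psi(\delta).
\]
The bracket is at most $2(1+t)^2$. It is less than $\frac52$ when $\mu\delta\le\frac18$, that is, when $t\le\frac17$. This proves both upper bounds.

For the lower bounds, let $\mu\delta\le\frac18$ and let $X=\Delta K$ have Frobenius norm $\delta$. Keep the notation of the previous proof, and set $\vartheta_j=2/(c_j^2(c_j+1))\le1$. By \eqref{col}, the $j$th column of $\Delta L-\cF(X)-\cS(X)$ is
\begin{equation}\label{remcol}
-\frac{s_j}{c_j}Q_jXM_jXu_j-\Bigl(1-\frac1{c_j}\Bigr)s_jQ_jXu_j+\frac18(\vartheta_jy_j^2-x_j^2)\,l_j .
\end{equation}
As $\|u_j\|_2^2=\|R_j-R_{j-1}\|_2\le2\mu$, we have $a_j\le2\mu\delta$. So \eqref{yj} gives $|y_j-x_j|\le ta_j$ and $|y_j|\le2t$. It follows that
\begin{gather*}
1-c_j^{-1}\le c_j-1\le\tfrac12t^2,\qquad 1-\vartheta_j\le1-c_j^{-3}\le3(c_j-1)\le\tfrac32t^2,\\
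|\vartheta_jy_j^2-x_j^2|\le|y_j^2-x_j^2|+(1-\vartheta_j)x_j^2\le\bigl(2t+\tfrac52t^2\bigr)a_j^2 .
\end{gather*}
These estimates, \eqref{r1} and \eqref{remcol} yield
\begin{equation}\label{rem}
\|\Delta L-\cF(X)-\cS(X)\|_F\le\bigl(\tfrac3{\sqrt8}t+\tfrac12t^2\bigr)\chi\delta+\bigl(2t+\tfrac52t^2\bigr)\omega\delta^2\le4\mu\delta\,\Psi(\delta).
\end{equation}
The last step uses $t\le\frac87\mu\delta\le\frac17$ and $\frac87\bigl(\frac3{\sqrt8}+2+\frac37\bigr)<4$.

Choose $X$ so that $\max\{\|\cF(X)\|_F,\|\cS(X)\|_F\}=\Psi(\delta)$. The map $\cF$ is odd and $\cS$ is even. By the parallelogram law, replacing $X$ by $-X$ if necessary, we have $\|\cF(X)+\cS(X)\|_F\ge\Psi(\delta)$. Then \eqref{rem} gives the lower bound in \eqref{two1}. In particular $\Phi(\delta)\ge\frac12\Psi(\delta)$, which yields the factor 5. Finally, for any $\delta<1/\mu$ we have $\Phi(\delta)\ge\Phi(\delta/8)\ge\frac12\Psi(\delta/8)\ge\frac1{128}\Psi(\delta)$.

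(c) Fix $\theta\ge0$, let $k\to\infty$, and take
\begin{equation}\label{ex}
L=\begin{bmatrix}1&0&0&0\\ k^3&1&0&0\\ k^3&0&1&0\\ 0&\theta k^2-4k^4&8k^4&1\end{bmatrix}\diag(1,k^{10},k^4,k^{15}).
\end{equation}
For large $k$, the matrix $K=LJL^T$ has the form \eqref{K}, since $B\ne0$ and $C=k^{30}-O(k^{28})>0$. Inverting $L$ gives
\begin{gather*}
u_1=e_1,\qquad u_2=(-k^{-7},k^{-10},0,0)^T,\qquad u_3=(-k^{-1},0,k^{-4},0)^T,\\
u_4=k^{-15}(4k^7+\theta k^5,\ 4k^4-\theta k^2,\ -8k^4,\ 1)^T .
\end{gather*}
Hence $Q_1=O(k^3)$, while $Q_2$ and $Q_4$ are $O(k^7)$. In $Q_3=\frac12l_3u_3^T+l_4u_4^T$ the terms of order $k^7$ cancel, leaving $Q_3=\theta k^5e_4e_1^T+O(k^4)$. Also $l_3=k^4e_3+8k^8e_4$. Uniformly for symmetric $Z=(z_{ij})$ with $\|Z\|_F=1$, we therefore have
\[
\cF(Z)=-\theta k^4z_{11}e_4e_3^T+O(k^3),\qquad \cS(Z)=k^4z_{11}^2e_4e_3^T+O(k^3).
\]
Thus $\chi=\theta k^4+O(k^3)$ and $\omega=k^4+O(k^3)$.

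Let $X=\Delta K=-\delta e_1e_1^T$ with $\delta=\varepsilon/\|L^{-1}\|_2^2$. Since $L^{-1}\to e_1e_1^T$, we have $\delta\to\varepsilon$ and $R_j\to e_1e_1^T$ for $j\ge1$. So $\wt R_j=(I+R_jX)^{-1}R_j\to(1-\varepsilon)^{-1}e_1e_1^T$. It follows that $Y_3=-\tau_ke_1e_1^T$ with $\tau_k\to\tau:=\varepsilon/(1-\varepsilon)$, that $y_3=-\tau_kk^{-2}$, and that $c_3\to1$. By \eqref{col},
\[
e_4^T(\Delta L)e_3=\bigl(\theta\tau+\tau^2+o(1)\bigr)k^4 .
\]
The assumed bound thus implies $\theta\tau+\tau^2\le\alpha_1\theta\varepsilon+\alpha_2\varepsilon^2$ for every $\theta\ge0$. Letting $\theta\to\infty$ gives the claim for $\alpha_1$, and $\theta=0$ gives the claim for $\alpha_2$.
\end{proof}

The following remarks compare Theorem \ref{main} with the earlier bounds. In them, $\ell=\|L^{-1}\|_2$, $\delta>0$, and $Z$ is symmetric with $\|Z\|_F=1$.

\begin{remark}\label{remLY}
The bound \eqref{b2} is strictly smaller than \eqref{LYb} on the whole range $\varepsilon<\frac12$. To see this, we first prove
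\begin{equation}\label{vsbeta}
\chi\le\tfrac34\beta,\qquad \omega\le\tfrac18\ell^2\beta .
\end{equation}
Fix $D\in\mathbb D_N$, and write $\kappa=\kappa_2(LD^{-1})$ and $U=L^{-T}$. The second inequality follows from
\[
8\|\cS(Z)\|_F=\|LD^{-1}\diag(DL^{-1}ZU)\diag(L^{-1}ZU)\|_F\le\kappa\ell^3 .
\]

For the first, note that $2P_j-I=(LD^{-1})\diag(-I_j,I_{N-j})(LD^{-1})^{-1}$ has norm at most $\kappa$. By \eqref{PR} and the singular value decomposition of $W_j$, this norm equals $\|W_j\|_2+(1+\|W_j\|_2^2)^{1/2}$. So $\|W_j\|_2\le\frac12(\kappa-\kappa^{-1})$. Separating the contributions of $W_{j-1}$ and $W_j$ to $Q_j$, we get
\[
\|\cF(Z)\|_F\le\|\low(ZU)\|_F+\tfrac12(\kappa-\kappa^{-1})\|ZU\|_F .
\]
Write $Z=Z_0+\Lambda+Z_0^T$ with $Z_0$ strictly lower triangular and $\Lambda$ diagonal. The strictly lower triangular parts of $ZU$ and $Z_0U$ agree, and $\diag(ZU)=\diag(Z_0U)+\diag(\Lambda U)$. Applying $\frac14(a+b)^2\le\frac12(a^2+b^2)$ on the diagonal gives
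\[
\|\low(ZU)\|_F^2\le\|Z_0U\|_F^2+\tfrac12\|\Lambda U\|_F^2\le\tfrac12\ell^2 .
\]
Hence $\chi\le\bigl(\frac1{\sqrt2}+\frac\kappa2-\frac1{2\kappa}\bigr)\ell\le\frac34\kappa\ell$, because $\frac\kappa4+\frac1{2\kappa}\ge\frac1{\sqrt2}$. This proves \eqref{vsbeta}.

For $\varepsilon<\frac12$, it follows from \eqref{vsbeta} that the right side of \eqref{b2} is at most
\begin{equation}\label{78}
\frac{7\beta\delta}{8(1-\varepsilon)}<\frac74\beta\delta .
\end{equation}
Put $x=(1-\sqrt{1-2\varepsilon})/\sqrt2$, so that $1-\varepsilon=1-\sqrt2x+x^2$. The sharper bound in \eqref{LYb} is $\beta\delta/(1-x)$. It exceeds the left side of \eqref{78}, since $8(1-\varepsilon)-7(1-x)=8x^2-(8\sqrt2-7)x+1$ has negative discriminant. With $n=0$, the comparison covers the Cholesky bound of Chang and Stehl\'e \cite{CS} that \eqref{LYb} extends.
\end{remark}

\begin{remark}
The matrix-vector equation approach starts from the equation
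\[
\Delta L=\cF(\Delta K)-\cF(\Delta LJ\Delta L^T).
\]
Majorizing it by $\rho=\chi(\delta+\rho^2)$ gives the sharper form of \eqref{MV},
\begin{equation}\label{MV2}
\|\Delta L\|_F\le\frac{2\chi\delta}{1+\sqrt{1-4\chi^2\delta}}\qquad\text{if }\ \chi^2\delta<\frac14 .
\end{equation}
A Lyapunov majorant of the kind used in \cite{LW,SF} has as its coefficients the norms of matrices representing $\cF$. These are at least $\chi$, so the outcome is no better than \eqref{MV2}. We compare with \eqref{MV2}; the text of \cite{SFLM} was not available to us for a direct comparison.

We claim that
\begin{equation}\label{vschi}
\chi\ge\tfrac12\ell,\qquad \omega\le\tfrac1{\sqrt2}\,\ell\chi^2 .
\end{equation}
The first inequality is known for $n=0$ \cite{CPS}. In general, take a unit vector $q$ with $\|L^Tq\|_2=1/\ell$. Then \eqref{lin} gives $1=2q^T\cF(qq^T)JL^Tq\le2\chi/\ell$.

For the second, let $v=Q_j^Tq$, where the unit vector $q$ is now chosen so that $\|v\|_2=\|Q_j\|_2$. Put $V=\frac12(vu_j^T+u_jv^T)$. Then $\|V\|_F^2=q^TQ_jVu_j\le\chi\|V\|_F$ and $\|V\|_F\ge\|v\|_2\|u_j\|_2/\sqrt2$. Hence $\|Q_j\|_2\|u_j\|_2\le\sqrt2\chi$. If $l_{jj}$ denotes the $j$th diagonal entry of $L$, then
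\[
e_j^TQ_j=\tfrac12l_{jj}u_j^T,\qquad \|Q_je_j\|_2=\Bigl\|e_j-\frac{l_j}{2l_{jj}}\Bigr\|_2=\frac{\|l_j\|_2}{2l_{jj}} .
\]
So $\|l_j\|_2|u_j^TZu_j|\le4\|Q_j\|_2\|Q_jZu_j\|_2$. Multiplying by $\frac18|u_j^TZu_j|\le\frac18\ell\|u_j\|_2$ gives $\|\cS(Z)e_j\|_2\le\frac1{\sqrt2}\ell\chi\|\cF(Z)e_j\|_2$, which proves \eqref{vschi}.

By \eqref{vschi}, the condition in \eqref{MV2} always implies $\varepsilon<1$. With $b=\ell\chi/\sqrt2$, the right side of \eqref{b2} is at most
\begin{equation}\label{chionly}
\frac{\chi\delta}{1-\varepsilon}\Bigl(1+\frac{b\delta}{1-\varepsilon}\Bigr)\le\frac{\chi\delta}{1-(\ell^2+b)\delta}\qquad\text{if }\ (\ell^2+b)\delta<1 .
\end{equation}
The right side of \eqref{MV2} exceeds $\chi\delta/(1-\chi^2\delta)$, and $\ell^2+b\le\chi^2$ when $\chi\ge\sqrt2\,\ell$. So \eqref{b2} is smaller than \eqref{MV2} whenever $\chi\ge\sqrt2\,\ell$. In the remaining range $\frac12\le\chi/\ell<\sqrt2$, the bound \eqref{MV2} can be the smaller one. It also follows from \eqref{vschi} and \eqref{chionly} that the conclusion $\|\Delta L\|_F\le2\chi\delta$ of \eqref{MV} holds as soon as $\ell\chi\delta\le\frac16$. This condition contains only one power of $\chi$.
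\end{remark}

\begin{remark}
The gains over \eqref{LYb} and \eqref{MV2} can be unbounded for the same matrices. Take \eqref{ex} with $\theta=1$, and $\Delta K=-\delta e_1e_1^T$ with a fixed $\delta<\frac12$. The proof of Theorem \ref{sharp}(c) shows that \eqref{b2} is asymptotically an equality, with both sides of order $k^4$. The bound \eqref{LYb} is of order at least $k^7$, since $\beta\ge\ell\|P_3\|_2\ge4k^7$. The bound \eqref{MV2} does not apply, because it requires $\delta=O(k^{-8})$. The same is true under the direction-dependent condition $\chi\|\cF(\Delta K)\|_F<\frac14$ of \cite[Theorem 3.1]{LYS}.
\end{remark}

\section{Rigorous perturbation bounds with componentwise perturbation}

Backward rounding errors are modelled in the proof of \cite[Theorem 4.1]{LY} by
\begin{equation}\label{cw}
K+\Delta K=\wt LJ\wt L^T,\qquad |\Delta K|\le\gamma\,|\wt L||\wt L^T|,
\end{equation}
where $\wt L$ is the computed factor and $\gamma$ is a small constant. Lemma \ref{Ginv} improves that theorem too.

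\begin{theorem}
Let $K$ be symmetric and satisfy \eqref{cw}, where $\wt L$ is lower triangular with positive diagonal. Put $T=|\wt L^{-1}||\wt L|$. If
\begin{equation}\label{cwc}
\|T\|_2^2\,\gamma<1,
\end{equation}
then $K$ has a generalized Cholesky factorization $K=LJL^T$, and
\begin{equation}\label{cwb}
\|\wt L-L\|_F\le\frac{\Bigl(\inf\limits_{D\in\mathbb D_N}\|\wt LD^{-1}\|_2\|DT\|_2\Bigr)\|T\|_F\,\gamma}{\sqrt{1-\|T\|_2^2\,\gamma}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $E=-\wt L^{-1}(\Delta K)\wt L^{-T}$. Then $|E|\le\gamma TT^T$, so $\|E\|_2\le\|\,|E|\,\|_2\le\|T\|_2^2\gamma<1$. No leading principal minor of $J+tE$ vanishes for $t\in[0,1]$. Hence $J+E=GJG^T$ with $G$ lower triangular with positive diagonal, and $L=\wt LG$ is the factor of $K$. Apply Lemma \ref{Ginv} with $L$ and $\wt L$ interchanged. For every $D\in\mathbb D_N$,
\[
\|\wt L-L\|_F\le\|\wt LD^{-1}\|_2\|D(G-I)\|_F\le\|\wt LD^{-1}\|_2\|DEG^{-T}\|_F
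\le\frac{\|\wt LD^{-1}\|_2\|DE\|_F}{\sqrt{1-\|T\|_2^2\gamma}} .
\]
Since $\|DE\|_F\le\gamma\|DT\|_2\|T\|_F$, the bound \eqref{cwb} follows.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{LY} requires $\varepsilon':=\|T\|_F^2\gamma<\frac12$. The range of $\gamma$ allowed by \eqref{cwc} is at least twice as long, and it is $2N$ times as long when $T=I$. The bound in \cite{LY} has the numerator of \eqref{cwb} and the denominator $1-x$, where $x=(1-\sqrt{1-2\varepsilon'})/\sqrt2$. Since
\[
(1-x)^2\le1-\sqrt2x+x^2=1-\varepsilon'\le1-\|T\|_2^2\gamma,
\]
the bound \eqref{cwb} is never larger. We do not claim that \eqref{cwb} is sharp.
\end{remark}

\section{Concluding remarks}

For normwise perturbations up to a fixed fraction of the breakdown distance $1/\mu$, the two numbers $\chi$ and $\omega$ determine the worst change in the generalized Cholesky factor, within constants independent of the matrix and its order. The number $\chi$ alone does not.

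In practice, $\chi$ and $\omega$ may be replaced in Theorem \ref{main} by any upper estimates. The number $\chi$ is the largest singular value of a linear map that can be applied in $O(N^3)$ operations. We do not give an efficient method for computing $\omega$ exactly. Besides \eqref{vsbeta} and \eqref{vschi}, one can use
\[
\omega\le\frac18\Bigl(\sum_j\|l_j\|_2^2\|u_j\|_2^8\Bigr)^{1/2}\le\sqrt N\,\omega ,
\]
which follows from $|u_j^TZu_j|\le\|u_j\|_2^2\|Z\|_F$, with equality at $Z=u_ju_j^T$. The middle expression costs $O(N^2)$ operations once $L^{-1}$ is known.

\end{document}
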